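\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An elementary proof of stable and robust recovery\\ from variable density Fourier samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Images with approximately sparse gradient are often reconstructed from a few Fourier coefficients by total variation minimization. Krahmer and Ward proved that this is stable and robust, simultaneously for all $N\times N$ images, when $m\gtrsim s\log^3(s)\log^5(N)$ frequencies are drawn from an inverse square density. Their proof relies on the restricted isometry property of bounded orthonormal systems and on a theorem of Cohen, DeVore, Petrushev and Xu about Haar coefficients. We give a short proof that needs neither. Summation by parts shows that the weighted measurements are linear forms in the gradient and the mean of the image, with uniformly bounded coefficients. A counting argument bounds samples of such forms from below. The only result quoted is Hoeffding's inequality. The proof also removes a factor of $\log^3(N)$ from the number of measurements, as Krahmer and Ward expected to be possible, and it gives their guarantee for $\ell_1$-minimization in the Haar basis on the same event.
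\end{abstract}

\section{Introduction}

Magnetic resonance scanners, like several other imaging devices, observe an image through its Fourier coefficients. Each coefficient takes time to acquire, so one would like to measure few of them and let the structure of the image make up for the rest. Compressive sensing \cite{crt,crt2} does this by convex optimization: among all images consistent with the data, one chooses an image whose gradient or wavelet transform has the least $\ell_1$-norm. In practice this works best when low frequencies are sampled more densely than high ones \cite{ldp}.

\subsection{Imaging with variable density measurements}

Krahmer and Ward \cite{kw} justified this practice for the density proportional to $(k_1^2+k_2^2)^{-1}$. Their main theorem states that $m\gtrsim s\log^3(s)\log^5(N)$ samples allow every image to be recovered up to the noise level and the best $s$-term approximation error of its gradient. Following Needell and Ward \cite{nw}, they pass through the Haar basis. They estimate the local coherence between frequencies and wavelets, and then invoke the restricted isometry property (RIP) of bounded orthonormal systems \cite{rv,ra}, which is proved by chaining. They transfer a cone constraint from the gradient to the Haar coefficients, using the weak-$\ell_1$ estimate of Cohen, DeVore, Petrushev and Xu \cite{cdpx} and a count of the wavelets that cross an edge. A recovery result for RIP matrices from \cite{nw} finishes the proof. The transfer costs a factor of $\log^3(N)$, which they suspected to be unnecessary.

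Later analyses add uniformly distributed samples, which control the gradient, and still use Haar wavelets to control the image. For such mixed sampling schemes and unweighted noise, Poon \cite{poon} recovers a fixed image from $O(s\log N)$ samples with logarithmic factors in the error bound, and Adcock, Dexter and Xu \cite{adx} obtain a uniform guarantee from $O(s\log^2(s)\log^4(N))$ samples. Lee, Li, Jin and Ye \cite{lljy} avoid wavelets by extending local coherence to general transforms. Their guarantees concern a fixed signal, and their noise bounds grow with the dimension.

\subsection{Contributions of this paper}

We prove the theorem of Krahmer and Ward without leaving the gradient domain. The main observation is that the inverse square density is already the right one for the gradient. A Fourier coefficient $\hat u(k)$ with $k\neq0$ is a linear form in $\nabla u$ with coefficients of size at most $1/|k|$, and the weight attached to this measurement has size $|k|\sqrt{\log N}$. The weighted measurements therefore come from a bounded system. This system is far from orthonormal, but that does no harm. The mean square of a weighted measurement is $\|u\|_2^2$, and this is the quantity we want to estimate.

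It remains to bound the empirical mean square of a bounded system from below, up to a constant factor. Such a bound is not new: two-sided versions that do not assume orthogonality are due to Haviv and Regev \cite[Theorem 3.1]{hr} and to Brugiapaglia, Dirksen, Jung and Rauhut \cite[Theorem 1.1]{bdjr}. The one-sided version has a much shorter proof, which we give in full. As in \cite{bou,hr}, it uses Maurey's empirical method \cite{pis} with an accuracy adapted to the size of the values being counted. Since we can afford to lose a constant, each threshold can be treated on its own, by the margin argument of Schapire, Freund, Bartlett and Lee \cite{sfbl}. No chain of approximations has to be assembled.

Together, these two facts give a strengthened Sobolev inequality of the kind introduced in \cite{nw}. Recovery then follows from the cone and tube constraints of \cite{crt2} and the Cauchy--Schwarz inequality, much as Kashin and Temlyakov \cite{kt} deduce recovery from width estimates.

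\subsection{Outline}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} states the results. Section \ref{sec:sampling} proves the lower bound for bounded systems, and Section \ref{sec:local} expresses Fourier coefficients through the gradient. The two are combined in Section \ref{sec:proofs}. Section \ref{sec:summary} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $N\geq2$ and $[N]=\{1,\dots,N\}$. An image is a function $u:[N]^2\to\C$. Its gradient $\nabla u\in\C^{2N(N-1)}$ lists the differences
\[
u(t_1+1,t_2)-u(t_1,t_2)\quad(t_1<N),\qquad u(t_1,t_2+1)-u(t_1,t_2)\quad(t_2<N),
\]
and its total variation is $\|u\|_{TV}=\|\nabla u\|_1$. Each pixel occurs in at most four differences, so
\begin{equation}\label{eq:grad}
\|\nabla u\|_2^2\leq 8\|u\|_2^2.
\end{equation}
For a vector $x$, we write $x_S$ for its restriction to an index set $S$, and $\sigma_s(x)_1=\min_{|S|\leq s}\|x_{S^c}\|_1$ for its best $s$-term approximation error. For a probability measure $\mu$ on a finite set and a function $F$ on that set, we write $\|F\|_\mu^2=\sum_k|F(k)|^2\mu(k)$.

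Logarithms are natural, and $X\lesssim Y$ means that $X$ is at most a constant multiple of $Y$. In a hypothesis of the form $m\gtrsim X$, the constant is understood to be sufficiently large.

\subsection{Bases and measurements}

The frequencies are the elements of $K=\{k\in\Z^2:-N/2<k_1,k_2\leq N/2\}$, and $|k|=(k_1^2+k_2^2)^{1/2}$. The discrete Fourier transform
\[
\hat u(k)=\frac1N\sum_{t\in[N]^2}u(t)\,e^{-2\pi\ii(k_1t_1+k_2t_2)/N},\qquad k\in K,
\]
is unitary. Other conventions for the sign of the exponent or the origin of the grid amount to conjugating $u$ or changing phases, and they do not affect the results.

Fix any constant $b>0$; all implied constants may depend on it. The sampling density of \cite{kw} is
\begin{equation}\label{eq:density}
\eta(k)=Z^{-1}\min\big(b,|k|^{-2}\big),\qquad k\in K,
\end{equation}
where $\eta(0)=b/Z$ and $Z$ makes the total mass one. Given frequencies $\Omega=(\omega^1,\dots,\omega^m)$, we put
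\[
\mathcal F_\Omega u=\big(\hat u(\omega^j)\big)_{j=1}^m,\qquad
\rho=\big(\eta(\omega^j)^{-1/2}\big)_{j=1}^m,\qquad
Au=\frac1{\sqrt m}\,\rho\circ\mathcal F_\Omega u,
\]
where $\circ$ is the entrywise product.

Wavelets enter only in Theorem \ref{thm:haar}. For $N=2^p$, the bivariate Haar basis consists of the constant image $1/N$ and three images for each dyadic square of side $\ell\in\{2,4,\dots,N\}$. These three vanish outside the square and take one of the values $\pm1/\ell$ on each of its quadrants. The sign changes across the horizontal midline, across the vertical midline, or across both. The basis is orthonormal, and $\mathcal Hu$ denotes the vector of coefficients of $u$.

\section{Main results}\label{sec:main}

We state the guarantee for total variation minimization with a free parameter $\lambda$ for the failure probability.

\begin{theorem}\label{thm:tv}
Let $N\geq2$, $s\geq1$ and $m$ be integers, let $\lambda>0$, and suppose that
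\begin{equation}\label{eq:m}
m\gtrsim s\log(N)\Big(\log^2(s+\log N)\log(N)+\lambda\Big).
\end{equation}
Draw $\omega^1,\dots,\omega^m$ independently from the density \eqref{eq:density}. With probability greater than $1-e^{-\lambda}$, the following is true for all images $f$, all $\varepsilon\geq0$, and all data $y=\mathcal F_\Omega f+\xi$ with $\|\rho\circ\xi\|_2\leq\varepsilon\sqrt m$. Every solution
\begin{equation}\label{eq:tv}
f^\#\in\argmin_{g\in\C^{N\times N}}\|\nabla g\|_1\quad\text{subject to}\quad\|\rho\circ(\mathcal F_\Omega g-y)\|_2\leq\varepsilon\sqrt m
\end{equation}
satisfies
\[
\|f-f^\#\|_2\leq\frac{\sigma_s(\nabla f)_1}{\sqrt s}+44\,\varepsilon .
\]
\end{theorem}

The same samples serve for $\ell_1$-minimization in the Haar basis.

\begin{theorem}\label{thm:haar}
Suppose in addition that $N=2^p$. The event in Theorem \ref{thm:tv} can be chosen so that, when $\|\nabla g\|_1$ is replaced by $\|\mathcal Hg\|_1$ in \eqref{eq:tv}, every solution satisfies
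\[
\|f-f^\#\|_2\leq\frac{\sigma_s(\mathcal Hf)_1}{\sqrt s}+44\,\varepsilon .
\]
\end{theorem}

Both main theorems of Krahmer and Ward \cite[Theorems 3.1 and 3.2]{kw} are contained in the following special case. We omit $s=1$, for which their probability bound is zero.

\begin{corollary}\label{cor:kw}
Fix a constant $C>0$, and let $N=2^p$, $s\geq2$ and $s\gtrsim\log N$. If
\[
m\gtrsim s\log^3(s)\log^2(N),
\]
and in particular if $m\gtrsim s\log^3(s)\log^5(N)$, then the conclusions of Theorems \ref{thm:tv} and \ref{thm:haar} hold with probability greater than $1-N^{-C\log^3(s)}$.
\end{corollary}

\begin{proof}
Here $\log^2(s+\log N)\lesssim\log^3(s)$. Take $\lambda=C\log^3(s)\log(N)$ in \eqref{eq:m}.
\end{proof}

Thus the number of samples that \cite{kw} requires for Haar sparsity is also enough for gradient sparsity. If failure probability $N^{-C\log^2(s)}$ is acceptable, then $m\gtrsim s\log^2(s)\log^2(N)$ samples suffice in the same range of $s$.

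\section{A lower bound for bounded systems}\label{sec:sampling}

We use Hoeffding's inequality \cite{hoe} in the following form. If $X$ is the average of $L$ independent random variables with values in $[-1,1]$, then $\Prob(|X-\E X|>h)\leq2e^{-Lh^2/2}$ for all $h>0$. If the variables instead take values in the complex unit disc, we apply this to the real and imaginary parts and obtain
\begin{equation}\label{eq:hoeffding}
\Prob\big(|X-\E X|>\tau\big)\leq4e^{-L\tau^2/4},\qquad\tau>0.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\eta$ be any probability measure on a finite set $K$, and let $\psi_1,\dots,\psi_n:K\to\C$ satisfy $|\psi_\nu|\leq1$. Draw $\omega^1,\dots,\omega^m$ independently from $\eta$, and let $\eta_m(B)=\frac1m\#\{j:\omega^j\in B\}$. Fix an integer $J\geq1$ and $\lambda>0$. With probability greater than $1-e^{-\lambda}$, for all $x\in\C^n$ the function $F=\sum_\nu x_\nu\psi_\nu$ satisfies
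\[
\|F\|_\eta\leq10\,\|F\|_{\eta_m}+48\left(4^{-J}+\frac{J^2\log(4n)+\lambda}{m}\right)^{1/2}\|x\|_1 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal D=\{\pm\psi_\nu,\pm\ii\psi_\nu:1\leq\nu\leq n\}$ and $T=\{2^{-1},2^{-2},\dots,2^{-J}\}$. For a threshold $\tau\in T$, put
\[
L_\tau=8J/\tau^2,\qquad a_\tau=2L_\tau\log(4n)+\lambda .
\]
Let $\mathcal G_\tau$ be the set of averages of $L_\tau$ elements of $\mathcal D$, with repetitions allowed. It has at most $(4n)^{L_\tau}$ elements.

\medskip\noindent\textbf{A union bound.}
For a fixed set $B\subset K$,
\[
\E\,e^{-m\eta_m(B)}=\big(1-(1-e^{-1})\eta(B)\big)^m\leq e^{-m\eta(B)/2}.
\]
By Markov's inequality, the event $\eta(B)>2\eta_m(B)+2a/m$ therefore has probability at most $e^{-a}$. Hence
\begin{equation}\label{eq:event}
\eta\big(|G|>2\tau\big)\leq2\eta_m\big(|G|>2\tau\big)+\frac{2a_\tau}{m}\qquad\text{for all }\tau\in T,\ G\in\mathcal G_\tau,
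\end{equation}
except with probability at most $e^{-\lambda}\sum_{\tau}(4n)^{-L_\tau}$. This is less than $e^{-\lambda}$, because the $L_\tau$ are distinct positive integers. From now on we fix a sample for which \eqref{eq:event} holds.

\medskip\noindent\textbf{One threshold.}
By homogeneity we may assume $\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1=1$. Then $\|x\|_1^2\geq1/2$, and $F$ is a convex combination of elements of $\mathcal D$. In particular, $|F|\leq1$ and $F$ is the mean of a random element of $\mathcal D$. Fix $\tau\in T$, and let $G\in\mathcal G_\tau$ be the average of $L_\tau$ independent copies of this random element. By \eqref{eq:hoeffding}, for every $k\in K$,
\[
\Prob_G\big(|G(k)-F(k)|>\tau\big)\leq4e^{-2J}\leq4\cdot4^{-J}=:\delta .
\]
So the set $\{|G-F|>\tau\}$ has expected measure at most $\delta$ under both $\eta$ and $\eta_m$. Outside this set, $|F|>3\tau$ implies $|G|>2\tau$, which in turn implies $|F|>\tau$. Taking the expectation of \eqref{eq:event} over $G$ thus gives
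\begin{equation}\label{eq:level}
\eta\big(|F|>3\tau\big)\leq2\eta_m\big(|F|>\tau\big)+3\delta+\frac{2a_\tau}{m}.
\end{equation}

\medskip\noindent\textbf{Summing over thresholds.}
For $0\leq z\leq1$,
\begin{equation}\label{eq:dyadic}
\frac{z^2}{36}\leq4^{-J}+\sum_{\tau\in T:\ 3\tau<z}\tau^2
\qquad\text{and}\qquad
\sum_{\tau\in T:\ \tau<z}\tau^2\leq\frac43z^2 .
\end{equation}
Indeed, either $z\leq3\cdot2^{-J}$, or the largest $\tau\in T$ with $3\tau<z$ satisfies $z\leq6\tau$. The second bound is a geometric series. We apply \eqref{eq:dyadic} with $z=|F(k)|$, and use \eqref{eq:level} together with $\sum_\tau\tau^2\leq1/3$ and $\sum_\tau\tau^2L_\tau=8J^2$:
\begin{align*}
\frac1{36}\|F\|_\eta^2
&\leq4^{-J}+\sum_{\tau\in T}\tau^2\,\eta\big(|F|>3\tau\big)\\
&\leq4^{-J}+2\sum_{\tau\in T}\tau^2\,\eta_m\big(|F|>\tau\big)+\delta+\frac{32J^2\log(4n)+\lambda}{m}\\
&\leq\frac83\|F\|_{\eta_m}^2+64\left(4^{-J}+\frac{J^2\log(4n)+\lambda}{m}\right)\|x\|_1^2 .
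\end{align*}
Multiplying by $36$ and taking square roots completes the proof.
\end{proof}

\section{Local coherence estimates for frequencies and gradients}\label{sec:local}

The next lemma takes the place of the coherence estimates between frequencies and wavelets in \cite{kw}. Put $\kappa(k)=1/\max(1,|k|)$ and $n=1+2N(N-1)$.

\begin{lemma}\label{lem:parts}
There are functions $\varphi_1,\dots,\varphi_n:K\to\C$ with $|\varphi_\nu|\leq\kappa$ such that every image $u$ satisfies
\[
\hat u=\sum_{\nu=1}^nx_\nu\varphi_\nu,\qquad\text{where }x=\big(\hat u(0),\nabla u\big)\in\C^n .
\]
\end{lemma}

\begin{proof}
For each $k$, we must write $\hat u(k)$ as a linear form in $x$ with coefficients of modulus at most $\kappa(k)$. For $k=0$ we use the first coordinate. For $k\neq0$ we may assume by symmetry that $|k_1|\geq|k_2|$. Put $\zeta_j=e^{-2\pi\ii k_j/N}$. Since $1-\zeta_1^{t}$ vanishes at $t=0$ and at $t=N$, summation by parts produces no boundary terms:
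\[
\sum_{t_2=1}^N\sum_{t_1=1}^{N-1}\big(u(t_1+1,t_2)-u(t_1,t_2)\big)(1-\zeta_1^{t_1})\,\zeta_2^{t_2}
=\sum_{t\in[N]^2}u(t)\big(\zeta_1^{t_1}-\zeta_1^{t_1-1}\big)\zeta_2^{t_2}
=N(1-\zeta_1^{-1})\,\hat u(k).
\]
As $|k_1|\leq N/2$, we have $N|1-\zeta_1^{-1}|=2N\sin(\pi|k_1|/N)\geq4|k_1|$. Dividing by $N(1-\zeta_1^{-1})$ expresses $\hat u(k)$ as a linear form in $\nabla u$ with coefficients of modulus at most $1/(2|k_1|)\leq1/|k|$.
\end{proof}

The sampling density dominates $\kappa^2$ up to a logarithm. For $q\geq1$, at most $8q$ frequencies have $\max(|k_1|,|k_2|)=q$, so $Z\leq b+\sum_{q=1}^N8/q\leq b+8+8\log N$. Moreover, $\min(b,|k|^{-2})\geq\min(1,b)\,\kappa(k)^2$. Therefore
\begin{equation}\label{eq:gamma}
\kappa^2\leq\Gamma\eta,\qquad\text{where }\ \Gamma=\frac{b+8+8\log N}{\min(1,b)}\lesssim\log N .
\end{equation}

\section{Recovery guarantees}\label{sec:proofs}

Both theorems follow from one inequality.

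\subsection{A Sobolev inequality for the sampled frequencies}

\begin{proposition}\label{prop:sobolev}
Under the assumptions of Theorem \ref{thm:tv}, with probability greater than $1-e^{-\lambda}$ all images $u$ satisfy
\begin{equation}\label{eq:sobolev}
\|u\|_2\leq11\,\|Au\|_2+\frac{\|u\|_{TV}}{96\sqrt s}.
\end{equation}
\end{proposition}

\begin{proof}
Let $r=10^8s\Gamma$ and $J=\lceil\log_4r\rceil$. Then $r\lesssim s\log N$, $J\lesssim\log(s+\log N)$ and $\log(4n)\lesssim\log N$. So \eqref{eq:m} ensures that
\[
4^{-J}+\frac{J^2\log(4n)+\lambda}{m}\leq\frac2r .
\]
By Lemma \ref{lem:parts} and \eqref{eq:gamma}, the functions $\psi_\nu=\varphi_\nu/\sqrt{\Gamma\eta}$ are bounded by one, and Proposition \ref{prop:lower} applies to them. For $x=(\hat u(0),\nabla u)$ we have $F=\hat u/\sqrt{\Gamma\eta}$. Since the Fourier transform is unitary,
\[
\sqrt\Gamma\,\|F\|_\eta=\|u\|_2,\qquad
\sqrt\Gamma\,\|F\|_{\eta_m}=\|Au\|_2,\qquad
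\|x\|_1\leq\|u\|_2+\|u\|_{TV}.
\]
As $48\sqrt{2\Gamma/r}\leq1/(100\sqrt s)$, we obtain, with the stated probability and for all $u$,
\[
\|u\|_2\leq10\,\|Au\|_2+\frac{\|u\|_2+\|u\|_{TV}}{100\sqrt s}.
\]
Moving the term $\|u\|_2/(100\sqrt s)\leq\|u\|_2/100$ to the left gives \eqref{eq:sobolev}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:tv} and \ref{thm:haar}}

Assume that \eqref{eq:sobolev} holds for all images. Let $W=\nabla$ for Theorem \ref{thm:tv} and $W=\mathcal H$ for Theorem \ref{thm:haar}. We need only that all images $u$ satisfy
\begin{equation}\label{eq:W}
\|Wu\|_2\leq3\|u\|_2\qquad\text{and}\qquad\|u\|_{TV}\leq8\|Wu\|_1 .
\end{equation}
For $W=\nabla$, the first bound follows from \eqref{eq:grad} and the second is trivial. For $W=\mathcal H$, the first holds by orthonormality. The second follows from the triangle inequality, because every Haar function $h$ has $\|h\|_{TV}\leq8$, as was noted in \cite{kw}. Indeed, a wavelet on a square of side $\ell$ meets $\ell$ rows and $\ell$ columns, and its variation along each of them is at most $(1+2+1)/\ell$.

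Now let $u=f-f^\#$ and $\sigma=\sigma_s(Wf)_1$. Choose $S$ with $|S|\leq s$ and $\|(Wf)_{S^c}\|_1=\sigma$.

\begin{itemize}
\item\textbf{Tube constraint.} Both $f$ and $f^\#$ are feasible, so $\|Au\|_2\leq2\varepsilon$.

\item\textbf{Cone constraint.} Since $\|Wf^\#\|_1\leq\|Wf\|_1=\|(Wf)_S\|_1+\sigma$, we have
\[
\|(Wu)_{S^c}\|_1\leq\|(Wf^\#)_{S^c}\|_1+\sigma
\leq\|(Wf)_S\|_1-\|(Wf^\#)_S\|_1+2\sigma
\leq\|(Wu)_S\|_1+2\sigma .
\]
By \eqref{eq:W} and the Cauchy--Schwarz inequality, it follows that
\[
\|u\|_{TV}\leq8\|Wu\|_1\leq16\|(Wu)_S\|_1+16\sigma\leq48\sqrt s\,\|u\|_2+16\sigma .
\]
\end{itemize}
Inserting both bounds in \eqref{eq:sobolev} gives
\[
\|u\|_2\leq22\,\varepsilon+\frac12\|u\|_2+\frac{\sigma}{6\sqrt s}.
\]
Hence $\|u\|_2\leq44\,\varepsilon+\sigma/(3\sqrt s)$, which proves both theorems.\qed

\begin{remark}
The proof of Lemma \ref{lem:parts} and the bound $\|h\|_{TV}\leq8$ give $|\hat h(k)|\leq4/\max(|k_1|,|k_2|)$ for every Haar function $h$ and every $k\neq0$. This is the local coherence estimate of \cite[Theorem 6.2]{kw}, with $4$ in place of $18\pi$.
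\end{remark}

\section{Summary and outlook}\label{sec:summary}

We derived uniform, stable and robust recovery from inverse square Fourier samples using summation by parts and a one-sided bound for bounded systems. The result for total variation needs no wavelets, and the result for Haar wavelets follows from the same Sobolev inequality. The argument gives no upper bound on $\|Au\|_2$, so it does not reprove the restricted isometry property that \cite{kw} establishes as an intermediate step. We have not tried to optimize the constants.

Four logarithmic factors remain in the bound $s\log^2(s)\log^2(N)$. One factor of $\log N$ comes from normalizing the density, and the other three factors come from Proposition \ref{prop:lower}. For flat orthogonal transforms, Burstein, Iosevich and Krause \cite{bik} recently saved a factor of $\log s$ in the restricted isometry problem by a longer argument that couples the thresholds. It would be interesting to know whether their method gives the same saving here, and what the optimal number of inverse square samples is.

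\begin{thebibliography}{99}

\bibitem{adx} B.~Adcock, N.~Dexter and Q.~Xu. Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging. \emph{SIAM J. Imaging Sci.} 14, 2021. arXiv:2009.08555.

\bibitem{bou} J.~Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, 65--70. Springer, 2014.

\bibitem{bdjr} S.~Brugiapaglia, S.~Dirksen, H.~C.~Jung and H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Appl. Comput. Harmon. Anal.} 53, 2021. arXiv:2005.06994.

\bibitem{bik} W.~Burstein, A.~Iosevich and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{crt} E.~Cand\`es, J.~Romberg and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory} 52:489--509, 2006.

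\bibitem{crt2} E.~Cand\`es, J.~Romberg and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59:1207--1223, 2006.

\bibitem{cdpx} A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. \emph{Amer. J. Math.} 121:587--628, 1999.

\bibitem{hr} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Proc. SODA}, 2016. arXiv:1507.01768.

\bibitem{hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{kt} B.~S.~Kashin and V.~N.~Temlyakov. A remark on compressed sensing. \emph{Math. Notes} 82:748--755, 2007.

\bibitem{kw} F.~Krahmer and R.~Ward. Stable and robust sampling strategies for compressive imaging. \emph{IEEE Trans. Image Process.} 23:612--622, 2014. Theorem numbers refer to arXiv:1210.2380.

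\bibitem{lljy} K.~Lee, Y.~Li, K.~H.~Jin and J.~C.~Ye. Unified theory for recovery of sparse signals in a general transform domain. \emph{IEEE Trans. Inform. Theory} 64, 2018. arXiv:1612.09565.

\bibitem{ldp} M.~Lustig, D.~Donoho and J.~M.~Pauly. Sparse MRI: the application of compressed sensing for rapid MR imaging. \emph{Magn. Reson. Med.} 58:1182--1195, 2007.

\bibitem{nw} D.~Needell and R.~Ward. Stable image reconstruction using total variation minimization. \emph{SIAM J. Imaging Sci.} 6:1035--1058, 2013.

\bibitem{pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V. \'Ecole Polytechnique, 1981.

\bibitem{poon} C.~Poon. On the role of total variation in compressed sensing. \emph{SIAM J. Imaging Sci.} 8:682--720, 2015.

\bibitem{ra} H.~Rauhut. Compressive sensing and structured random matrices. In \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}, 1--92. De Gruyter, 2010.

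\bibitem{rv} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61:1025--1045, 2008.

\bibitem{sfbl} R.~E.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.} 26:1651--1686, 1998.

\end{thebibliography}

\end{document}
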